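\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\PhiN}{\Phi_{\mathcal N}}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian approximation of $\ell_1$ statistics under the multinomial:\\
the exact worst-case error under a general distribution}
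\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;\mathbf p)$ have $n\ge2$ bins with all $p_i>0$, and put
$\eps=(\sum_i(Np_i)^{-2})^{1/2}$. We study the statistics $T=|L(X-N\mathbf p)|_1$, where $L$ is an
arbitrary real matrix; the discrete total variation is one of them. Let $W$ be the same functional of
the centered Gaussian vector with the covariance of $X$. For $\eps\le1$ we prove that the largest error
over $L$ in replacing $T$ by $W$ has exact order $\eps$, with absolute constants. The error is measured
on the scale of the standard deviation of $W$, by test functions with bounded first and second
derivatives. For $\eps\le1$ Nabeya's formula also gives $\Var T$ with relative error $O(\eps)$, and one
coupling gives $\E(T-W)^2=O(\eps\Var W)$ for every $L$. The distribution functions of $T$ and $W$
approach each other uniformly over $L$ if and only if $\eps\to0$. When all $p_i$ are of order $1/n$
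this means $N\gg n^{3/2}$, whereas for general norms the approximation can fail up to $N$ of order
$n^2$.
\end{abstract}

\section{Introduction}

This paper determines when the Gaussian limit law can be used for all $\ell_1$ statistics of a
histogram. Let $X\sim\Mult(N;\mathbf p)$, with $n\ge2$ and all $p_i>0$, and let $Y$ be the centered
Gaussian vector with the covariance of $X$. For a real matrix $L$ with $n$ columns and any number of
rows, put
\[
 T:=|L(X-N\mathbf p)|_1,\qquad W:=|LY|_1,\qquad m:=\E W,\qquad v:=\Var W .
\]
We always assume $v>0$. Successive differences give the discrete total variation $d_{\mathbf p}$, the
statistic of the comb test~\cite{ct,p4}. Other choices of $L$ give the total variation on any weighted
graph, the $\ell_1$ distance from the null, and the Wasserstein distance for ordered bins.

Bani\'c and Elezovi\'c~\cite{p4} prove that $\Var(d_{\mathbf p})=v+O(1)$ for fixed $n\ge3$ and fixed
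$\mathbf p$, with $v$ given by Nabeya's formula. They leave open the uniformity of the remainder for
growing $n$, small $p_i$ and nearly degenerate correlations~\cite[Remark~3.7]{p4}. Their study of the
limit law~\cite{law} also holds $n$ fixed as $N\to\infty$. To calibrate a test one needs to know how
large $N$ must be for the given $\mathbf p$. For the whole class of $\ell_1$ statistics the answer
depends on one number,
\begin{equation}\label{eq:eps}
 \eps:=\Bigl(\sum_{i=1}^n\frac1{(Np_i)^2}\Bigr)^{1/2}.
\end{equation}
Write $T':=(T-m)/\sqrt v$ and $W':=(W-m)/\sqrt v$, and define
\[
 \mathcal S(L):=\sup_{|\psi'|\le1,\ |\psi''|\le1}|\E\psi(T')-\E\psi(W')|,\qquad
 \mathcal K:=\sup_L\sup_y|\Pr(T\le y)-\Pr(W\le y)| .
\]

\medskip\noindent\textbf{Main result.} There are absolute constants $c,C>0$ such that, whenever
$\eps\le1$,
\[
 c\,\eps\le\sup_L\mathcal S(L)\le C\eps,\qquad \sup_L\Bigl|\frac{\Var T}{v}-1\Bigr|\le C\eps
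\]
(Theorems~\ref{thm:main} and~\ref{thm:lower}). Along any sequence of $(N,n,\mathbf p)$,
\[
 \mathcal K\to0\quad\text{if and only if}\quad\eps\to0
\]
(Theorem~\ref{thm:criterion}). Under the uniform law $\eps=n^{3/2}/N$. The criterion concerns
uniformity over $L$, and a particular statistic may need fewer observations. Our upper and lower bounds
for $\mathcal K$ are different powers of $\eps$; only the bounds for $\mathcal S$ match.

\medskip
The known approximations that apply to every $L$ need larger samples. Take $\mathbf p$ uniform.
Bentkus's bound for convex sets~\cite{bentkus} gives $\mathcal K=O(n^{7/4}/\sqrt N)$, and its recent
dimension-free form~\cite{ling} gives $O(n^{3/2}/\sqrt N)$, which requires $N\gg n^3$.
Carter~\cite{carter} and Ouimet~\cite{ouimet} compare $Y$ in total variation with the counts smoothed
by uniform noise; Ouimet's bound is $O(n/\sqrt N)$, which requires $N\gg n^2$. No approximation valid
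for all norms can do better than $n^2$ (Remark~\ref{rem:norms}). Weaker conditions are known for
special statistics, such as exactly centered sums of functions of single counts~\cite{morris,bgl} and
Euclidean norms~\cite{fk}. The exponent $3/2$ appears for the likelihood ratio statistic in the work of
Portnoy~\cite{portnoy}.

The proof starts from the classical conditional quantile coupling~\cite{kmt}, with uniform smoothing as
in~\cite{carter}. A bound on the distance $|L(X-N\mathbf p-Y)|_1$ would not be enough: for $d_{\mathbf p}$
at the uniform law with $N\ge n$ it is at least of order $n$ under every coupling, while
$\sqrt v\asymp\sqrt N$. We show that $T-W$ is much smaller than this distance. Its linear terms cancel
across rows, and the rows that change sign can be counted in pairs. Two features of~\cite{p4} are
essential: Nabeya's covariance is nonnegative, and skewness disappears by parity.

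\S\ref{sec:basics} fixes coordinates and collects the tools. \S\ref{sec:main} proves the upper bounds
and \S\ref{sec:lower} the matching lower bound. \S\ref{sec:criterion} derives the criterion and
discusses profiles and calibration.

\section{Multinomial $\ell_1$ statistics: basics}\label{sec:basics}

This section writes $T$ as a function of an orthonormal sequence of martingale differences and lists
the estimates used later. The letters $c,C$ denote positive absolute constants, and $C_\nu$ depends
only on $\nu$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and
$\|\cdot\|_\nu$ for the $L^\nu$ norm. The variable $Z$ is standard normal, with density $\phi$ and
distribution function $\PhiN$. We set $\sgn0=1$.

\subsection{Sequential coordinates}

Permuting the columns of $L$, we may assume $p_1\ge\dots\ge p_n$. Put $P_i:=p_1+\dots+p_i$ and
$K_i:=X_1+\dots+X_i$. For $2\le i\le n$ put
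\[
 \pi_i:=\frac{p_i}{P_i},\qquad \tau_i^2:=Np_i(1-\pi_i),\qquad \xi_i:=\frac{X_i-\pi_iK_i}{\tau_i}.
\]
The ordering gives
\begin{equation}\label{eq:order}
 \pi_i\le1/i,\qquad P_i\ge i/n,\qquad Np_i/2\le\tau_i^2\le Np_i .
\end{equation}
Given $X_{i+1},\dots,X_n$, the total $K_i$ is known and $X_i\sim\Bin(K_i,\pi_i)$. Hence
$\xi=(\xi_2,\dots,\xi_n)$ is centered with identity covariance. It is a linear function of
$X-N\mathbf p$, so by a dimension count $X-N\mathbf p=H\xi$ for a fixed matrix $H$. If $G$ is standard
Gaussian in $\R^{n-1}$, then $HG$ has the law of $Y$.

Delete the zero rows of $LH$ and write the others as $\sigma_ja_j^\top$, with $\sigma_j>0$ and
$|a_j|=1$. For a vector $w$ we abbreviate $w[j]:=\ip{a_j}{w}$. Then
\[
 T=f(\xi),\qquad W=f(G),\qquad f(x):=\sum_j\sigma_j\,|x[j]| .
\]
We put $\nabla f(x):=\sum_j\sigma_j\sgn(x[j])\,a_j$. The indices $i,l$ refer to bins, and $j,k$ to
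rows.

\subsection{The Nabeya variance}

Let $\rho_{j,k}:=\ip{a_j}{a_k}$ and $\Phi(\rho):=\sqrt{1-\rho^2}+\rho\arcsin\rho-1$. Nabeya's
identity~\cite{nabeya} gives
\begin{equation}\label{eq:nabeya}
 m=\sqrt{\frac2\pi}\sum_j\sigma_j,\qquad v=\frac2\pi\sum_{j,k}\sigma_j\sigma_k\Phi(\rho_{j,k}).
\end{equation}
Define $M:=\sum_j\sigma_ja_ja_j^\top$ and $s:=|M|$. Since $\rho^2/2\le\Phi(\rho)\le\rho^2$ on $[-1,1]$,
\begin{equation}\label{eq:s}
 s^2=\sum_{j,k}\sigma_j\sigma_k\rho_{j,k}^2,\qquad s^2/\pi\le v\le s^2 .
\end{equation}
The operator norm of $M$ is at most $s$, so for real $t_j$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bessel}
 \Bigl|\sum_j\sigma_jt_ja_j\Bigr|^2\le s\sum_j\sigma_jt_j^2 .
\end{equation}

\subsection{Imported and auxiliary estimates}

\begin{lemma}[Supporting estimates]\label{lem:imp}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
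\item \emph{Burkholder} \cite{burkholder}: martingale differences $V_i$ satisfy
 $\|\sum_iV_i\|_\nu^2\le C_\nu\sum_i\|V_i\|_\nu^2$ for $\nu\ge2$.
\item \emph{Esseen} \cite[Lemma~7.17]{taovu}: for a random vector $V$ in $\R^d$, $d\le2$, and $u_i>0$,
 \[
  \Pr(|V_i|\le u_i\text{ for all }i)\le C\prod_iu_i\int_{\{|t_i|\le1/u_i\ \forall i\}}
  |\E e^{\mathrm i\ip tV}|\,dt .
 \]
\item \emph{Stein} \cite[Lemma~2.4]{cgs}: for bounded $h$, the equation $zg(z)-g'(z)=h(z)-\E h(Z)$ has
 a unique bounded solution, and this solution is Lipschitz.
\item \emph{Meyer} \cite[Proposition~1.5.7]{nualart}: let $\partial^*u:=\ip xu-\operatorname{div}u$,
 applied row by row when $u$ is matrix-valued. For $u$ in the Gaussian Sobolev space and $\nu=2,4$,
 $\|\partial^*u(G)\|_\nu\le C(\|u(G)\|_\nu+\|\nabla u(G)\|_\nu)$ in every dimension.
\item \emph{Khatri--\v Sid\'ak} \cite{khatri,sidak}: under a centered Gaussian law, a symmetric convex
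 set and a symmetric slab are nonnegatively correlated.
\item \emph{Ehrhard} \cite{ehrhard}, \cite[Lemma~2.2]{valettas}: $W$ has the law of $h(Z)$ for a convex,
 strictly increasing function $h$.
\end{enumerate}
\end{lemma}

We also need the Cornish--Fisher expansion of the binomial law, with a remainder that is uniform in
both parameters.

\begin{lemma}[Binomial quantile expansion]\label{lem:bin}
Let $B\sim\Bin(K,\vartheta)$, $\tau^2:=K\vartheta(1-\vartheta)$ and $\kappa:=(1-2\vartheta)/6$. Let $U$
be uniform on $(-\frac12,\frac12)$ and independent of $B$. Let $Z$ be the normal score of $B+U$, that
is, $\PhiN^{-1}$ of its distribution function evaluated at $B+U$. Then
\[
 B+U-K\vartheta=\tau Z+\kappa(Z^2-1)+R,\qquad \E R=0,\qquad \|R\|_\nu\le\frac{C_\nu}{1+\tau}.
\]
\end{lemma}

\begin{proof}
Clearly $\E R=0$. Bernstein's inequality gives $\|B-K\vartheta\|_\nu\le C_\nu(1+\tau)$, and hence
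$\|R\|_\nu\le C_\nu(1+\tau)$. So we may assume that $\tau$ exceeds a large absolute constant.

Let $b$ be an integer such that $x:=(b-K\vartheta)/\tau$ satisfies $|x|\le2\tau^{1/4}$. Then
$b/(K\vartheta)=1+(1-\vartheta)x/\tau$ and $(K-b)/(K-K\vartheta)=1-\vartheta x/\tau$. Stirling's
formula gives, with an absolute implied constant,
\[
 \Pr(B=b)=\frac{\phi(x)}\tau\Bigl[1+\frac\kappa\tau(x^3-3x)+O\Bigl(\frac{1+x^6}{\tau^2}\Bigr)\Bigr].
\]
Put $\Psi(x):=\PhiN(x)-(\kappa/\tau)(x^2-1)\phi(x)$. By the midpoint rule the right side equals
$\Psi(x+\frac1{2\tau})-\Psi(x-\frac1{2\tau})+O((1+x^6)\phi(x)\tau^{-3})$.

Let $F$ be the distribution function of $\zeta:=(B+U-K\vartheta)/\tau$. We sum the last estimate from
the nearer tail; by Bernstein's inequality the mass beyond $2\tau^{1/4}$ is $O(e^{-\sqrt\tau})$. This
gives
\[
 F(x)=\Psi(x)+O\bigl((1+x^6)\phi(x)\tau^{-2}\bigr),\qquad |x|\le\tau^{1/4},
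\]
first at the cell boundaries, and then between them because $F$ is linear there. Taylor's formula lets
us replace $\Psi(x)$ by $\PhiN(x-\kappa(x^2-1)/\tau)$ with the same error. In this range
$(1+x^6)\tau^{-2}$ is much smaller than $1/(1+|x|)$, and on the latter scale $\phi$ changes by a bounded
factor. We may therefore invert $\PhiN$ and obtain
\[
 Z=\zeta-\frac\kappa\tau(\zeta^2-1)+O\bigl((1+\zeta^6)\tau^{-2}\bigr)
 \qquad\text{on }\{|\zeta|\le\tau^{1/4}\}.
\]
On this event $Z^2-\zeta^2=O((1+|\zeta|^3)/\tau)$, so $R=\tau(\zeta-Z)-\kappa(Z^2-1)=O((1+\zeta^6)/\tau)$.
All moments of $\zeta$ are bounded. The complementary event has probability $O(e^{-\sqrt\tau/4})$ and
is handled by the Cauchy--Schwarz inequality and the crude bound on $\|R\|_{2\nu}$.
\end{proof}

\section{General approximation theorem}\label{sec:main}

This section proves the upper bounds. We assume $\eps\le1$ throughout, so that every $Np_i\ge1$.

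\subsection{Main theorem}

\begin{theorem}[Uniform Gaussian approximation]\label{thm:main}
Let $n\ge2$, all $p_i>0$ and $\eps\le1$. There is a coupling of $X$ and $Y$, not depending on $L$, such
that for every $L$
\begin{gather}
 \E(T-W)^2\le C\eps v,\label{eq:L2}\\
 \mathcal S(L)\le C\eps,\qquad |\E T-m|\le C\eps\sqrt v,\qquad |\Var T-v|\le C\eps v .\label{eq:weak}
\end{gather}
\end{theorem}

For fixed $\mathbf p$ and $L$ the product $\eps v$ does not depend on $N$. Thus \eqref{eq:weak} contains
the $O(1)$ remainder of~\cite[Theorem~3.3 and Corollary~6.4]{p4}, although it does not identify the
oscillating term. The proof follows three propositions: one constructs the coupling, one controls the
rows that change sign, and one bounds the linear terms.

\subsection{A second-order coupling}

Define weights and a weighted norm by
\[
 \delta_i:=\max\Bigl\{\frac1{Np_i},\frac nN\Bigr\},\qquad
 \eta(w)^2:=\sum_{i\ge2}\delta_iw_i^2,\qquad \eta_j:=\eta(a_j).
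\]
The $\delta_i$ are nondecreasing and at most $\eps$, and $\tau_i^{-2}\le2\delta_i$. Since
$\sum_ip_i^{-2}\ge n^3$, we have $\sum_i\delta_i^2\le2\eps^2$. Therefore
\begin{equation}\label{eq:eta}
 \eta(w)\le\sqrt\eps\,|w|,\qquad \sum_j\sigma_j\eta_j^2=\sum_i\delta_iM_{ii}\le\sqrt2\,\eps s .
\end{equation}

Put $\Delta_i:=K_i/(NP_i)-1$. From $K_{l-1}=(1-\pi_l)K_l-\tau_l\xi_l$ and $\Delta_n=0$ we get
\[
 \Delta_i=\ip{\chi_i}{\xi},\qquad \chi_i:=-\sum_{l>i}\frac{\tau_l}{NP_{l-1}}\,e_l,\qquad
 |\chi_i|^2=\Var\Delta_i\le\frac1{NP_i}\le\frac{\delta_i}i,
\]
where $e_l$ are the coordinate vectors. With $\kappa_i:=(1-2\pi_i)/6$, define the even quadratic map
\[
 q_i(x):=\frac{\kappa_i}{\tau_i}(x_i^2-1)+\frac12x_i\ip{\chi_i}x,\qquad 2\le i\le n .
\]
Let $U_2,\dots,U_n$ be independent, uniform on $(-\frac12,\frac12)$ and independent of $X$. Put
$J_i:=U_i/\tau_i$ and $\cF_i:=\sigma(X_l,U_l:l>i)$.

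\begin{proposition}[Coupling]\label{prop:coupling}
There is a standard Gaussian vector $G$ such that, with $q:=q(G)$,
\begin{equation}\label{eq:coupling}
 \xi=G+q+r-J,\qquad \|q_i\|_\nu\le C_\nu\sqrt{\delta_i},\qquad \|r_i\|_\nu\le C_\nu\delta_i .
\end{equation}
The variables $G_i,q_i,r_i$ are $\cF_{i-1}$-measurable and have conditional mean zero given $\cF_i$.
The vector $(G_2,\dots,G_i)$ is independent of $\cF_i$.
\end{proposition}

\begin{proof}
Let $G_i$ be the normal score of $X_i+U_i$ under its conditional law given $\cF_i$. It is standard
normal and independent of $\cF_i$, which proves the last assertion by iteration. Lemma~\ref{lem:bin},
applied conditionally, gives
\begin{equation}\label{eq:step}
 \xi_i+J_i=\sqrt{1+\Delta_i}\;G_i+\frac{\kappa_i}{\tau_i}(G_i^2-1)+\frac{R_i}{\tau_i},
 \qquad \E[R_i\mid\cF_i]=0 .
\end{equation}
The binomial moment bound gives $\|\Delta_i\|_\nu\le C_\nu(NP_i)^{-1/2}\le C_\nu/\tau_i$. Hence
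\[
 \E|R_i|^\nu\le C_\nu\bigl[\tau_i^{-\nu}+\Pr(\Delta_i<-\tfrac12)\bigr]\le C_\nu\tau_i^{-\nu}.
\]
By \eqref{eq:step}, the martingale differences $\xi_l-G_l$ satisfy $\|\xi_l-G_l\|_\nu\le C_\nu/\tau_l$.
Lemma~\ref{lem:imp}(i) and \eqref{eq:order} then give
\[
 \|\Delta_i-\ip{\chi_i}G\|_\nu^2\le C_\nu\sum_{l>i}(NP_{l-1})^{-2}\le C_\nu(n/N)^2 .
\]
Now $r_i=(\sqrt{1+\Delta_i}-1-\frac12\ip{\chi_i}G)\,G_i+R_i/\tau_i$, and
$|\sqrt{1+x}-1-x/2|\le x^2/2$ for $x\ge-1$. This proves the bound on $r_i$. The remaining assertions
follow from the definitions, since $\Delta_i$ and $\ip{\chi_i}G$ are $\cF_i$-measurable.
\end{proof}

We use this coupling from now on, with $Y:=HG$.

\subsection{Rows that change sign}

Let $I_j$ be the indicator of the event $\sgn\xi[j]\ne\sgn G[j]$, and put
\[
 \Gamma:=\sum_j\sigma_j\bigl(\eta_j+|\xi[j]|+|J[j]|\bigr)I_j .
\]

\begin{proposition}[Sign changes]\label{prop:kink}
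For $\eps\le1$ and every $L$,
\[
 \E\Gamma\le C\eps s,\qquad \E\Gamma^2\le C\eps s^2,\qquad \E[\,|W-m|\,\Gamma\,]\le C\eps s^2 .
\]
\end{proposition}

\noindent\emph{Proof.}
Each row gets its own division of the bins into heavy and light ones. Let $i(j)$ be the largest $i\ge2$
with $\delta_i\le100\eta_j^2$; it exists because $\delta_2\le\eta_j^2$. By the definition of $\eta_j$,
\begin{equation}\label{eq:mass}
 \sum_{i>i(j)}a_{ji}^2\le\frac1{100}.
\end{equation}
Split $r[j]=r_j^-+r_j^+$, where $r_j^-$ collects the terms $a_{ji}r_i$ with $i\le i(j)$. For any set $Q$
of indices, Lemma~\ref{lem:imp}(i) gives
\begin{equation}\label{eq:block}
 \Bigl\|\sum_{i\in Q}a_{ji}r_i\Bigr\|_\nu\le C_\nu\,\eta_j\max_{i\in Q}\sqrt{\delta_i}.
\end{equation}
In particular $\|r_j^-\|_2\le C\eta_j^2$. Consider the three families
\[
 y_j=\eta_j+|J[j]|,\qquad y_j=\eta_j+|q[j]|,\qquad y_j=\eta_j+|r_j^+| .
\]
For each of them $\|y_j\|_\nu\le C_\nu\eta_j$, again by Lemma~\ref{lem:imp}(i). For each family let
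$\mathcal A_j$ be the event $|\xi[j]|+|G[j]|\le4y_j$.

If $I_j=1$, then $|\xi[j]|+|G[j]|=|\xi[j]-G[j]|\le|J[j]|+|q[j]|+|r_j^+|+|r_j^-|$. Considering the
largest of $|r_j^-|$ and the three values of $y_j$, we obtain
\begin{equation}\label{eq:types}
 \Gamma\le5\sum_j\sigma_j|r_j^-|+5\sum_{\text{families}}\ \sum_j\sigma_jy_j\one_{\mathcal A_j}.
\end{equation}
The next three claims establish, one family at a time, the estimates
\begin{align}
 \E[y_j^\nu\one_{\mathcal A_j}]&\le C\eta_j^{\nu+1} &&(\nu=1,4),\label{eq:one}\\
 \E[y_jy_k\one_{\mathcal A_j}\one_{\mathcal A_k}]&\le C\eta_j^2\eta_k^2
 &&(|\rho_{j,k}|\le\tfrac12).\label{eq:two}
\end{align}

\begin{claim}[Smoothing noise]
The estimates \eqref{eq:one} and \eqref{eq:two} hold for $y_j=\eta_j+|J[j]|$.
\end{claim}

\begin{proof}
For a fixed vector $w$, the variable $\ip w\xi$ is a sum of $N$ independent, identically distributed
increments of variance $|w|^2/N$. An observation in bin $i$ contributes
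\[
 \frac{w_i}{\tau_i}-\sum_{l\ge\max(i,2)}\frac{\pi_lw_l}{\tau_l},
\]
the first term being absent for $i=1$. By $\pi_l\le1/l$ and the Cauchy--Schwarz inequality, this is at
most $3\eta(w)$ in absolute value. If $\eta(w)\le\frac13$, two independent increments differ by at most
$2$. Since $1-\cos t\ge t^2/3$ for $|t|\le2$, symmetrization gives
\[
 |\E e^{\mathrm i\ip w\xi}|\le e^{-|w|^2/3}\qquad(\eta(w)\le\tfrac13).
\]
The vector $J$ is independent of $\xi$. Condition on $J$ and apply Lemma~\ref{lem:imp}(ii) with
half-widths $6y_j$ and $6y_k$. On the domain of integration, $w=t_1a_j+t_2a_k$ satisfies
$\eta(w)\le\frac13$ and $|w|^2\ge|t|^2/2$. Hence $\Pr(\mathcal A_j\cap\mathcal A_k\mid J)\le Cy_jy_k$.
In the same way $\Pr(\mathcal A_j\mid J)\le Cy_j$. The moment bounds on $y_j$ finish the proof.
\end{proof}

\begin{claim}[Quadratic correction]
The estimates \eqref{eq:one} and \eqref{eq:two} hold for $y_j=\eta_j+|q[j]|$.
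\end{claim}

\begin{proof}
We have $q[j]=G^\top A_jG-\tr A_j$, where
\begin{equation}\label{eq:A}
 A_j:=\sum_ia_{ji}\Bigl[\frac{\kappa_i}{\tau_i}e_ie_i^\top
 +\frac14(e_i\chi_i^\top+\chi_ie_i^\top)\Bigr],\qquad 2|A_j|^2=\E q[j]^2\le C\eta_j^2 .
\end{equation}
Let $V$ be the projection of $G$ on the span of $a_j$ and $a_k$, and let $V':=G-V$. Then
$y_j\le u_j(1+|V|)^2$, where
\[
 u_j:=\eta_j+|A_j|+2|A_jV'|+|V'^\top A_jV'-\tr A_j|
\]
is independent of $V$ and satisfies $\|u_j\|_\nu\le C_\nu\eta_j$. The same holds for $k$. On the shell
$\ell\le|V|<\ell+1$, the density of $(G[j],G[k])$ is at most $Ce^{-\ell^2/2}$. Given $V'$, this shell
therefore contributes at most $Cu_j^2u_k^2(\ell+2)^8e^{-\ell^2/2}$ to \eqref{eq:two}. Sum over
$\ell\ge0$ and average over $V'$. Projecting on $a_j$ alone gives \eqref{eq:one}.
\end{proof}

\begin{claim}[Remainder of the light bins]
The estimates \eqref{eq:one} and \eqref{eq:two} hold for $y_j=\eta_j+|r_j^+|$.
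\end{claim}

\begin{proof}
Here $y_j$ is $\cF_{i(j)}$-measurable. Given $\cF_{i(j)}$, the variable $G[j]$ is normal with variance
at least $0.99$, by \eqref{eq:mass}. So $\Pr(\mathcal A_j\mid\cF_{i(j)})\le Cy_j$, which proves
\eqref{eq:one}.

For \eqref{eq:two} assume $\eta_j\le\eta_k$, so that $i(j)\le i(k)$. Write $r_j^+=r'+r''$, where $r'$
collects the indices $i(j)<i\le i(k)$. By \eqref{eq:block}, $\|r'\|_2\le C\eta_j\eta_k$. The event
$\mathcal B:=\{|r'|>\eta_j\}$ belongs to $\cF_{i(j)}$ and has probability at most $C\eta_k^2$. As $y_k$
is also $\cF_{i(j)}$-measurable, H\"older's inequality gives
\[
 \E[y_jy_k\one_{\mathcal A_j}\one_{\mathcal B}]\le C\E[y_j^2y_k\one_{\mathcal B}]
 \le C\eta_j^2\eta_k\Pr(\mathcal B)^{1/2}\le C\eta_j^2\eta_k^2 .
\]
Outside $\mathcal B$ we have $y_j\le\tilde y:=2\eta_j+|r''|$, and both $\tilde y$ and $y_k$ are
$\cF_{i(k)}$-measurable. Given $\cF_{i(k)}$, the pair $(G[j],G[k])$ is Gaussian. By \eqref{eq:mass} its
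variances are at least $0.99$ and its covariance is at most $0.51$ in absolute value, so its density is
bounded. The remaining part of \eqref{eq:two} is therefore at most
$C\E[\tilde y^2y_k^2]\le C\eta_j^2\eta_k^2$.
\end{proof}

\begin{claim}[No concentration at a kink]\label{cl:convex}
For every row, $\E[(W-m)^2(\eta_j+|G[j]|)^{-2}]\le Cv/\eta_j$.
\end{claim}

\begin{proof}
The event $|G[j]|>1$ contributes at most $v$. Write $G=V'+G[j]a_j$ and condition on $V'$. The function
$\varphi(u):=f(V'+ua_j)-m$ is convex. For $|u|\le1$ we have
$\varphi(u)\le\frac12\int_{u-1}^{u+1}\varphi$, and $\varphi(u)\ge2\varphi(u+t)-\varphi(u+2t)$ for
$0\le t\le\frac12$. Averaging over $t$ gives
\[
 \sup_{|u|\le1}\varphi(u)^2\le C\int_{-2}^2\varphi^2\le C\,\E[(W-m)^2\mid V'] .
\]
The claim follows because $\int_\R(\eta_j+|u|)^{-2}du=2/\eta_j$.
\end{proof}

We return to \eqref{eq:types}. By \eqref{eq:eta}, its first sum has $L^2$ norm at most $C\eps s$, which
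suffices for all three assertions. Now fix a family. The first assertion follows from \eqref{eq:one} and
\eqref{eq:eta}.

For the second, use \eqref{eq:two} when $|\rho_{j,k}|\le\frac12$. For all other pairs use
$\E[y_jy_k]\le C\eps\le4C\eps\rho_{j,k}^2$. Then \eqref{eq:s} and \eqref{eq:eta} give
\[
 \E\Bigl(\sum_j\sigma_jy_j\one_{\mathcal A_j}\Bigr)^2
 \le C\Bigl(\sum_j\sigma_j\eta_j^2\Bigr)^2+C\eps\sum_{j,k}\sigma_j\sigma_k\rho_{j,k}^2\le C\eps s^2 .
\]
For the third, note that $\eta_j+|G[j]|\le5y_j$ on $\mathcal A_j$. By the Cauchy--Schwarz inequality,
\eqref{eq:one} and Claim~\ref{cl:convex},
\[
 \E[\,|W-m|\,y_j\one_{\mathcal A_j}]
 \le5\,\E\Bigl[\frac{|W-m|}{\eta_j+|G[j]|}\,y_j^2\one_{\mathcal A_j}\Bigr]
 \le C(v/\eta_j)^{1/2}\eta_j^{5/2}=C\sqrt v\,\eta_j^2 .
\]
Summing with \eqref{eq:eta} completes the proof of Proposition~\ref{prop:kink}.\hfill$\square$

\subsection{The linear terms}

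Put
\[
 S_1:=\ip{\nabla f(G)}q,\qquad S_2:=\ip{\nabla f(\xi)}J,\qquad S_3:=\ip{\nabla f(G)}r .
\]
We shall write sums over rows as Gaussian divergences, a device used for Breuer--Major sums by Nourdin
and Nualart~\cite{nn}.

\begin{proposition}[Cancellation across rows]\label{prop:linear}
For $\eps\le1$ and every $L$, we have $\|S_1\|_2+\|S_2\|_2\le C\sqrt\eps\,s$ and $\|S_3\|_2\le C\eps s$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:imp}(iii) three times to obtain bounded Lipschitz functions with
\[
 zg_1-g_1'=\sgn z,\qquad zg_2-g_2'=g_1-\E g_1(Z),\qquad zg_3-g_3'=g_2 .
\]
By uniqueness $g_1$ is even and $g_2$ is odd, so the last equation needs no centering.

\emph{The term $S_3$.} We have $\nabla f=\partial^*u$ for $u(x)=\sum_j\sigma_jg_1(x[j])\,a_j\otimes a_j$.
For $\ell=2,3$ and real $t_j$,
\[
 \Bigl|\sum_j\sigma_jt_ja_j^{\otimes\ell}\Bigr|^2=\sum_{j,k}\sigma_j\sigma_kt_jt_k\rho_{j,k}^\ell
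 \le s^2\max_jt_j^2 .
\]
So $|u|+|\nabla u|\le Cs$, and Lemma~\ref{lem:imp}(iv) gives $\|\nabla f(G)\|_4\le Cs$. Also
$\|r\|_4^2\le\sum_i\|r_i\|_4^2\le C\eps^2$. Hence $\|S_3\|_2\le C\eps s$.

\emph{The term $S_2$.} Since $J$ is independent of $X$, we have $\E[S_2^2\mid X]\le\eta(\nabla f(\xi))^2$.
By the triangle inequality for $\eta$,
\[
 \eta(\nabla f(\xi))\le\eta(\nabla f(G))+2\sum_j\sigma_j\eta_jI_j\le\sqrt\eps\,|\nabla f(G)|+2\Gamma .
\]
Proposition~\ref{prop:kink} now gives $\|S_2\|_2\le C\sqrt\eps\,s$.

\emph{The term $S_1$.} Regard $q[j]$ as a quadratic polynomial in $G$, and let $\partial_j$ denote the
derivative in the direction $a_j$. For a polynomial $y$, with $g$ evaluated at $G[j]$,
\[
 (G[j]g-g')\,y=\partial^*(g\,y\,a_j)+g\,\partial_jy .
\]
Three applications of this identity give
\[
 \sgn(G[j])\,q[j]=\E g_1(Z)\;\partial_jq[j]+\partial^*(u_ja_j),\qquad
 u_j:=g_1\,q[j]+g_2\,\partial_jq[j]+g_3\,\partial_j^2q[j].
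\]
Here $\nabla q[j]=2A_jG$, $\partial_jq[j]=2\ip{A_ja_j}G$ and $\partial_j^2q[j]=2a_j^\top A_ja_j$. So
\eqref{eq:A} gives $\E(u_j^2+|\nabla u_j|^2)\le C\eta_j^2$. Apply \eqref{eq:bessel} to
$\sum_j\sigma_ju_ja_j$ and to each of its partial derivatives. By Lemma~\ref{lem:imp}(iv) and
\eqref{eq:eta},
\[
 \Bigl\|\partial^*\Bigl(\sum_j\sigma_ju_ja_j\Bigr)\Bigr\|_2^2\le Cs\sum_j\sigma_j\eta_j^2\le C\eps s^2 .
\]
The rest of $S_1$ is a constant multiple of $\ip wG$, where by \eqref{eq:A}
\[
 w:=\sum_j\sigma_jA_ja_j
 =\sum_i\Bigl[\frac{\kappa_i}{\tau_i}M_{ii}+\frac14\ip{Me_i}{\chi_i}\Bigr]e_i+\frac14\sum_iM_{ii}\chi_i .
\]
The first sum has norm at most $C\sqrt\eps\,s$, because $\tau_i^{-1}+|\chi_i|\le C\sqrt\eps$. The second
has norm at most
\[
 \sum_iM_{ii}\sqrt{\delta_i/i}\le s\Bigl(\sum_i\delta_i/i\Bigr)^{1/2}\le C\sqrt\eps\,s .\qedhere
\]
\end{proof}

The three propositions combine as follows.

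\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each row,
\[
 |\xi[j]|-|G[j]|=\sgn(G[j])\,(q[j]+r[j]-J[j])+2|\xi[j]|I_j .
\]
Replacing $\sgn G[j]$ by $\sgn\xi[j]$ in front of $J[j]$ costs at most $2|J[j]|I_j$. Hence
\begin{equation}\label{eq:decomp}
 T-W=S_1-S_2+S_3+S_4,\qquad |S_4|\le2\Gamma .
\end{equation}
Propositions~\ref{prop:kink} and~\ref{prop:linear}, together with \eqref{eq:s}, give \eqref{eq:L2}.

\emph{Parity.} Let $g$ be a $1$-Lipschitz function. As functions of $G$, the variable $W$ is even and
$S_1$ is odd almost everywhere. Thus $\E[g(W')S_1]=0$. Also $\E[S_2\mid X]=0$, so
\[
 |\E[g(W')S_2]|=\bigl|\E[(g(W')-g(T'))S_2]\bigr|\le\|T'-W'\|_2\|S_2\|_2\le C\eps s .
\]
The terms $S_3$ and $S_4$ are estimated with $|g(W')|\le|g(0)|+|W'|$ and the two propositions. We obtain
\begin{equation}\label{eq:key}
 |\E[g(W')(T'-W')]|\le C\eps\,(1+|g(0)|).
\end{equation}

\emph{Conclusion.} If $|\psi'|\le1$ and $|\psi''|\le1$, then
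$|\psi(T')-\psi(W')-\psi'(W')(T'-W')|\le\frac12(T'-W')^2$. So \eqref{eq:key} with $g=\psi'$ and
\eqref{eq:L2} give $\mathcal S(L)\le C\eps$. The choice $\psi(x)=x$ gives the bound on the mean. Finally,
\[
 \Var T'-1=2\E[W'(T'-W')]+\Var(T'-W'),
\]
and \eqref{eq:key} with $g(x)=x$ gives the bound on the variance.
\end{proof}

\begin{remark}[Other seminorms]
The constants do not depend on the number of rows. By passage to the limit, the theorem holds for every
seminorm $\int|\ip ax|\,\mu(da)$ with $\mu$ a finite measure on the sphere, provided $v>0$. This covers
$|Lx|_t$ for $1\le t\le2$, and hence the square root of every nonnegative quadratic form.
\end{remark}

\section{The matching lower bound}\label{sec:lower}

This section shows that the order $\eps$ is attained for every $\mathbf p$. Put
$\delta_*:=1/(N\min_ip_i)$. When $\eps$ is comparable to $\delta_*$, the lattice of a single count is
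responsible. Otherwise the obstruction is a weighted total variation along a matching of the bins.

\begin{theorem}[Exact order]\label{thm:lower}
If $n\ge2$, all $p_i>0$ and $\eps\le1$, then $\sup_L\mathcal S(L)\ge c\,\eps$.
\end{theorem}

\subsection{The bias of one edge}

For fixed $\mathbf p$ the folded mean of an edge is expanded in~\cite[Lemma~4.1]{p3}. We need the
corresponding expansion for small probabilities. Let $B_2(t):=t^2-t+\frac16$.

\begin{lemma}\label{lem:bias}
Let $D:=X_l-X_i$ with $i\ne l$, $b^2:=\Var D$ and $\gamma:=(p_l-p_i)/(p_l+p_i)$. As $b\to\infty$ and
$p_i+p_l\to0$, uniformly in all other parameters,
\[
 \frac{\E|D-\E D|}b=\sqrt{\frac2\pi}\,\Bigl[1-\frac1{b^2}\Bigl(\frac{1-\gamma^2}{24}
 +\frac{B_2(\{\E D\})}2+o(1)\Bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $(D-\E D)/b$. Then
\[
 \frac{\E|D-\E D|}b-\sqrt{\frac2\pi}=-\frac1\pi\int_\R\frac{\operatorname{Re}\varphi(t)-e^{-t^2/2}}{t^2}\,dt .
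\]
Put $t_0:=p_i+p_l\le\frac14$, so that $Nt_0(1-t_0)\le b^2\le Nt_0$. Symmetrization gives
\[
 |\varphi(t)|\le\exp\{-Nt_0(1-t_0)(1-\cos(t/b))\}\le e^{-t^2/10}\qquad(|t|\le\pi b).
\]
The logarithm of the one-trial characteristic function has its first five derivatives of order $t_0$.
The third and fourth cumulants of $D$ are $b^2(\gamma+o(1))$ and $b^2(1+o(1))$. Hence, for fixed $t$,
\[
 b^2\bigl(\operatorname{Re}\varphi(t)-e^{-t^2/2}\bigr)
 =e^{-t^2/2}\Bigl(\frac{t^4}{24}-\frac{\gamma^2t^6}{72}\Bigr)+o(1).
\]
On $|t|\le\pi b$ we have $\log|\varphi|=-t^2/2+O(t^4/b^2)$ and $\arg\varphi=O(|t|^3/b)$, so the left
side is bounded by $C(t^4+t^6)e^{-t^2/10}$. By dominated convergence, this period contributes
$\sqrt{2\pi}\,(1-\gamma^2)/24+o(1)$ to $b^2$ times the integral.

For the other periods use $\varphi(t+2\pi\ell b)=e^{-2\pi\mathrm i\ell\E D}\varphi(t)$. By dominated
convergence again, they contribute
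\[
 \sqrt{2\pi}\sum_{\ell\ne0}\frac{\cos(2\pi\ell\E D)}{(2\pi\ell)^2}+o(1)
 =\sqrt{2\pi}\,\frac{B_2(\{\E D\})}2+o(1).\qedhere
\]
\end{proof}

\subsection{An extremal statistic}

The lattice term in Lemma~\ref{lem:bias} can have either sign. We pair bins with almost equal phases,
so that all biases point the same way. The next proposition does not assume $\eps\le1$.

\begin{proposition}\label{prop:witness}
There are absolute constants $c_0,C_0>0$ such that, if $\delta_*\le c_0$ and $\eps\ge C_0\delta_*$, then
some $L$ satisfies $\E T'\le-c\,\eps$ and $\Var T'\le C$.
\end{proposition}

\begin{proof}
If $\E D$ is within $\frac1{10}$ of an integer, then $B_2(\{\E D\})>0.076$. By Lemma~\ref{lem:bias} there
are absolute constants $p_0\le\frac14$ and $b_0$ such that, in this case,
\begin{equation}\label{eq:gap}
 \frac{\E|D-\E D|}b\le\sqrt{\frac2\pi}-\frac1{50b^2}\qquad\text{whenever }p_i,p_l\le p_0,\ b\ge b_0 .
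\end{equation}
Discard the bins with $p_i>p_0$; there are at most $1/p_0$ of them. Divide the others into ten classes
according to $\lfloor10\{Np_i\}\rfloor$. Within each class, list the bins by increasing probability and
pair the first with the second, the third with the fourth, and so on.

Let $D_j$ be the difference of the counts in pair $j$, let $t_j$ be its total probability, and let
$b_j^2:=\Var D_j$. Then $Nt_j/2\le b_j^2\le Nt_j$. For $c_0$ small, \eqref{eq:gap} applies to every pair.
Each bin of a class, except the first, has probability at least that of the larger bin in its own pair
or in the preceding pair. Therefore, for $C_0$ large,
\[
 \theta^2:=\sum_jb_j^{-4}\ge\tfrac18\bigl[\eps^2-(10+1/p_0)\delta_*^2\bigr]\ge\eps^2/16 .
\]
Take $T:=\sum_jb_j^{-3}|D_j-\E D_j|$. By \eqref{eq:gap}, $m-\E T\ge\theta^2/50$.

Deleting an observation changes $T$ by at most $b_j^{-3}$ if it lies in pair $j$, and not at all if it
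lies in no pair. The Efron--Stein inequality gives $\Var T\le\sum_jNt_jb_j^{-6}\le2\theta^2$. Every signed
sum $\sum_j\pm b_j^{-3}D_j$ also has variance at most $2\theta^2$, so $f$ has Lipschitz constant at most
$\sqrt2\,\theta$, and the Gaussian Poincar\'e inequality gives $v\le2\theta^2$. Finally
$v\ge(1-2/\pi)\theta^2$, by \eqref{eq:nabeya} and $\Phi\ge0$. These bounds prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If Proposition~\ref{prop:witness} applies, take $\psi(x)=x$. Otherwise $\delta_*\ge c\,\eps$. In that case
let $\lambda:=Np_n=1/\delta_*\ge1$ and $T:=|X_n-\lambda|$, so that $c\lambda\le v\le\lambda$. The function
\[
 \Psi(t):=\sin^2\bigl(\pi(t-\lambda)\bigr)\sin^2\bigl(\pi(t+\lambda)\bigr)
 =\tfrac14(\cos2\pi\lambda-\cos2\pi t)^2
\]
vanishes at every value of $T$. It is nonnegative and $1$-periodic, with mean at least $\frac18$. The
variable $W$ is half-normal with scale at least $1/\sqrt2$, so the density of its fractional part is
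bounded below by an absolute constant. Hence $\E\Psi(W)\ge c$. For a small absolute $c'$, the function
$\psi(x):=c'\Psi(m+x\sqrt v)/v$ is admissible. It gives $\mathcal S(L)\ge c/v\ge c\,\delta_*$.
\end{proof}

\begin{remark}[The comb statistic is extremal]
Let $\mathbf p$ be uniform, with $n\to\infty$ and $N/n\to\infty$. Lemma~\ref{lem:bias} applies to every
edge of $d_{\mathbf p}$, with $\gamma=0$, $\E D=0$ and $b^2=2N/n$. By~\cite[Proposition~4.1]{p4}, $v/N$
tends to a positive constant $\sigma_\infty^2$. Therefore
\[
 \frac{m-\E d_{\mathbf p}}{\sqrt v}=\frac{1+o(1)}{8\sqrt\pi\,\sigma_\infty}\cdot\frac{n^{3/2}}N .
\]
So at the uniform law the discrete total variation has the largest possible order of error among all
$\ell_1$ statistics.
\end{remark}

\begin{remark}[The other exponents]
Take $\mathbf p=(\frac12,\frac12)$ and $T=|X_2-X_1|$, for which $\eps v$ is constant. Since $T$ is an
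integer, $\E(T-W)^2\ge c$ under every coupling. Also $\Var T-v=(-1)^N/\pi+o(1)$~\cite[\S6.1]{p4}. Thus the
powers of $\eps$ in \eqref{eq:L2} and in the variance bound cannot be increased.
\end{remark}

\section{The criterion, profile families, and calibration}\label{sec:criterion}

This section passes from smooth test functions to distribution functions. For this we need to know that
$W$ does not concentrate on short intervals, whatever the correlations of the rows.

\subsection{Anti-concentration of the limit law}

The use of Ehrhard's theorem to obtain bounds on the scale of the variance is due to Paouris and
Valettas~\cite{pv}. The second-difference argument below supplies the slope bound that is special to
$\ell_1$ norms.

\begin{lemma}\label{lem:anti}
For $0<\beta\le\frac12$, the density of $W$ is at most $C\beta^{-6}/s$ to the right of its
$\beta$-quantile. Consequently $\Pr(|W-y|\le us)\le Cu^{1/7}$ for all $y$ and all $u>0$.
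\end{lemma}

\begin{proof}
Let $y$ be the $\beta$-quantile and $K:=\{f\le y\}$. Put $\Sigma:=M/(2s)$, so that $|\Sigma|=\frac12$. Let
$V\sim\mathcal N(0,I-\Sigma)$ and $V'\sim\mathcal N(0,\Sigma)$ be independent. The vectors $V+V'$ and
$V-V'$ are standard Gaussian, and their cross-covariance $I-2\Sigma$ is nonnegative definite. They can
therefore be represented as conditionally independent and identically distributed. By Jensen's
inequality, the event $\mathcal A$ that both lie in $K$ has probability at least $\beta^2$. On
$\mathcal A$,
\begin{equation}\label{eq:second}
 \sum_j\sigma_j\bigl(|V'[j]|-|V[j]|\bigr)_+=\frac{f(V+V')+f(V-V')}2-f(V)\le y-f(V).
\end{equation}

Fix $j$, and put $t:=\frac14\beta^2(a_j^\top\Sigma a_j)^{1/2}\le\frac14$. Then
$\Pr(|V'[j]|\le2t)\le\beta^2/2$, so $\Pr(\mathcal A,\ |V'[j]|>2t)\ge\beta^2/2$. Given $V'$, the event
$\mathcal A$ confines $V$ to a symmetric convex set. Since $\Pr(|V[j]|\le t)\ge t/2$,
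Lemma~\ref{lem:imp}(v) gives
\[
 \E\bigl[(|V'[j]|-|V[j]|)_+\one_{\mathcal A}\bigr]\ge t\cdot\frac t2\cdot\frac{\beta^2}2
 =\frac{\beta^6}{64}\,a_j^\top\Sigma a_j .
\]
We sum over $j$ in \eqref{eq:second} and use $\tr(M\Sigma)=s/2$. This gives $\E(y-f(V))_+\ge c\beta^6s$.

The density of $V$ with respect to the law of $G$ has second moment $\det(I-\Sigma^2)^{-1/2}\le C$. By the
Cauchy--Schwarz inequality, $\|(y-W)_+\|_2\ge c\beta^6s$. Now take $h$ from Lemma~\ref{lem:imp}(vi) and
put $z:=\PhiN^{-1}(\beta)\le0$. Then $y=h(z)$, and convexity gives $(y-h(Z))_+\le h'(z+)|Z|$. Hence
$h'\ge c\beta^6s$ on $[z,\infty)$, which is the density bound. Any interval of length $2us$ thus has
probability at most $\beta+Cu\beta^{-6}$. Choose $\beta=\min(u^{1/7},\frac12)$.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}[Criterion for the Gaussian limit law]\label{thm:criterion}
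For all $N\ge1$, $n\ge2$ and $\mathbf p$ with all $p_i>0$,
\[
 c\min(\eps,1)^2\le\mathcal K\le C\eps^{1/15}.
\]
In particular, along any sequence of $(N,n,\mathbf p)$, $\mathcal K\to0$ if and only if
$\sum_i(Np_i)^{-2}\to0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $\eps\le1$. By \eqref{eq:L2} and Chebyshev's inequality,
\begin{equation}\label{eq:smooth}
 |\Pr(T\le y)-\Pr(W\le y)|\le\Pr(|W-y|\le us)+C\eps/u^2 .
\end{equation}
Apply Lemma~\ref{lem:anti} with $u=\eps^{7/15}$.

\emph{Lower bound.} By Chebyshev's inequality, $|X_n-Np_n|$ has an atom of size at least
$c\min(1,\sqrt{\delta_*})$, while its Gaussian counterpart is continuous. This proves the bound unless
Proposition~\ref{prop:witness} applies. In the latter case take the statistic constructed there. We may
assume $\mathcal K\le\frac18$. Then $\Pr(|T'|\le2)\ge\frac34-2\mathcal K\ge\frac12$, and together with
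$\Var T'\le C$ this gives $\E T'^2\le C$. For every $R>0$,
\[
 c\,\eps\le|\E T'|\le\int_\R|\Pr(T'\le y)-\Pr(W'\le y)|\,dy\le2R\,\mathcal K+C/R .
\]
Taking $R=\mathcal K^{-1/2}$ finishes the proof.
\end{proof}

\subsection{Profile families and other norms}

The criterion is easy to evaluate. For the symmetric comb $p_i=(1+(-1)^ia)/n$, with $n$ even and $|a|<1$,
\[
 \eps=\frac{\sqrt{1+a^2}}{1-a^2}\cdot\frac{n^{3/2}}N .
\]
For a fixed positive continuous profile the condition is $N\gg n^{3/2}$. For Zipf's law $p_i\propto1/i$
it is $N\gg n^{3/2}\log n$. For the ramp $p_i\propto i$, whose first few bins dominate \eqref{eq:eps}, it
is $N\gg n^2$.

\begin{remark}[General norms need $n^2$ observations]\label{rem:norms}
Let $\mathbf p$ be uniform, with $N/n\to\infty$ and $N/n^2\to0$. Consider the norm $\max(|x_+|,|x_-|)$,
where $x_\pm$ are the positive and negative parts of $x$. Let $\zeta_i:=(X_i-N/n)/\tau$, with
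$\tau^2:=\Var X_i$. Lemma~\ref{lem:bin} and Taylor's formula give
\[
 \E(\zeta_i)_+^2=\frac12+\sqrt{\frac2\pi}\,\frac{1+o(1)}{6\tau}.
\]
Nondecreasing functions of distinct counts are nonpositively correlated, so $\Var|\zeta_+|^2\le Cn$. Thus
$|\zeta_+|^2$ exceeds $n/2$ by an amount of order $n/\tau\gg\sqrt n$. For the Gaussian vector, both squared
parts are $n/2+O(\sqrt n)$ in probability. The Kolmogorov distance for this norm therefore tends to $1$,
even in the range $n^{3/2}\ll N\ll n^2$ where $\mathcal K\to0$.
\end{remark}

\subsection{Application: test calibration}

Tests use the upper half of the distribution, where the exponent improves.

\begin{corollary}\label{cor:size}
Let $\eps\le1$ and $0<\alpha\le\frac12$, and let $w_\alpha$ be the upper $\alpha$-quantile of $W$. Then
$|\Pr(T>w_\alpha)-\alpha|\le C\eps^{1/3}$ for every $L$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:anti}, the density of $W$ is at most $C/s$ above its lower quartile. So the median lies
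at least $cs$ above that quartile, and $\Pr(|W-w_\alpha|\le us)\le Cu$ for all $u>0$. Take $u=\eps^{1/3}$
in \eqref{eq:smooth}.
\end{proof}

When $\eps\to0$, critical values of the limit law therefore have asymptotically correct size, and
\eqref{eq:nabeya} supplies the two moments with the errors \eqref{eq:weak}. This holds however $n$,
$\mathbf p$ and $L$ vary with $N$, so no iterated limit is needed. It does not justify a Gamma shape for
$W$, which is a separate question~\cite{law}.

\section{Conclusion}

The single parameter $\eps$ governs the Gaussian approximation of the $\ell_1$ statistics of a
multinomial histogram. For $\eps\le1$ it is the exact order of the worst error for smooth test functions,
and it bounds the relative error of Nabeya's variance. Its convergence to zero is necessary and sufficient
for the limit law to hold uniformly over the class. At the uniform law the threshold is $N\gg n^{3/2}$,
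and the discrete total variation attains it.

We have not determined the exact order of the Kolmogorov error $\mathcal K$, and we do not claim that the
exponents in Theorem~\ref{thm:criterion} and Corollary~\ref{cor:size} are optimal. The absolute constants
have not been computed, so the results give no numerical level guarantee for a specific histogram.

\end{document}
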